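# SHARP LIMITS ON DETECTING MODES BY THEIR MASS

Claude

*Autonomous unpublished manuscript*

Minnotte's mode-existence test measures a mode of a normal kernel estimate by its mass above the higher adjacent antimode. This quantity was proposed as a local counterpart of excess mass, and we determine how far below the excess mass it can fall. Among all distributions on the line whose excess mass against unimodality exceeds $\delta$, the largest mass reached at any bandwidth by a mode other than the highest can be as small as $\delta^{(1+o(1))/(4\delta)}$ as $\delta\to0$, and no smaller. The test that compares this largest mass with its quantile under uniform sampling has its worst-case detection boundary at excess mass $(\log\log n)/(2\log n)$, constant included. The excess mass test needs only order $n^{-1/2}$. The missed alternatives vary with $n$, have two modes of nonvanishing mass and satisfy the assumptions of Minnotte's consistency theorem.

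*AMS subject classifications.* Primary 62G10, 62G07; secondary 62G20, 35K05.

*Key words and phrases.* Detection boundary, excess mass, heat equation, mode tree, multimodality.

**1. Introduction.** A kernel density estimate shows different modes at different bandwidths, and some measure of size is needed to decide which of them matter. Such a measure should be small for artifacts of sampling. It should also become large, at some bandwidth, when the data are clearly multimodal. This paper concerns the second requirement.

Global measures of multimodality include the critical bandwidth of Silverman (1981), the dip of Hartigan and Hartigan (1985) and the excess mass of Müller and Sawitzki (1991). The last two give equivalent tests on the line. Null behavior and calibration are studied by Mammen, Marron and Fisher (1992), Cheng and Hall (1998), Hall and York (2001) and Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019).

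Minnotte (1997) works locally. Each mode in the mode tree of Minnotte and Scott (1993) is assigned its mass above the higher adjacent antimode. Minnotte shows that this mass grows as the bandwidth falls, while the number of modes is unchanged, and so measures it just before the mode splits. For a fixed regular bimodal density, he proves that the two statistics converge to the true masses at rate $n^{-2/5}(\log n)^{1/2}$. He also presents the statistic as a version of excess mass for a single mode.

We ask how much of this survives when the distribution is not fixed. Theorem 1 is a deterministic comparison of the two notions of mass, valid for all distributions and sharp in the leading constant of the exponent. Theorem 2 gives the extremal example. Theorem 3 derives the detection boundary, which is logarithmic in the sample size. All bandwidths are allowed throughout, so a better choice of test bandwidth cannot remove the loss.

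The closest earlier work concerns flat regions. Hall and Heckman (2000) and Kostyshak (2025) explain how a flat region can force the critical bandwidth so high that a real dip elsewhere is smoothed away. Our example also uses a nearly flat region, but it must defeat all bandwidths at once, including those at which the dip is plainly visible. It is also well known that a sufficiently narrow gap escapes every test [see Donoho (1988)]. The gap used here is wide: it lacks more than $n/\log n$ observations. We know of no earlier lower bound for mode mass in terms of excess mass, and of no detection boundary for this statistic.

**2. Measuring modes.** Let $\phi_h$ be the $N(0,h^2)$ density and $\Phi$ the standard normal distribution function. For a distribution $\mu$, put $f_h=\mu*\phi_h$. When $\mu$ is the empirical distribution $\mu_n$ of a sample, this is the kernel estimate $\hat f_h$. The function $f_h$ is analytic, positive and vanishes at infinity, so its stationary points are isolated.

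Let $x$ be a mode of $f_h$, and let $x_-<x<x_+$ be the adjacent antimodes, taken as $\pm\infty$ if absent. Put $y_0=\max\{f_h(x_-),f_h(x_+)\}$. The *height* of the mode is $H=f_h(x)-y_0$. Its *base* is the interval $I=\{y\in(x_-,x_+):f_h(y)>y_0\}$. Its *mass* is Minnotte's statistic

$$M=\int_I(f_h-y_0)\le H|I|. \tag{1}$$

Integrating on the side where $f_h(x\pm d)$ is larger shows that, for $b>0$,

$$f_h''\le-b\ \text{ on }[x-d,x+d]\quad\Longrightarrow\quad M\ge bd^3/3. \tag{2}$$

One large mode is no evidence of multimodality. We therefore call a mode *secondary* if another mode of $f_h$ is at least as high, and define

$$S(\mu)=\sup\{M:\ M\text{ is the mass of a secondary mode of }f_h,\ h>0\},$$

with $S(\mu)=0$ if there is no such mode. Write $S_n=S(\mu_n)$. This bounds Minnotte's statistic for every mode that is secondary when tested.

For $\lambda>0$, let $e_\lambda(C)=\mu(C)-\lambda|C|$. Let $\mathcal E_j(\lambda)$ be the supremum of $\sum e_\lambda(C_i)$ over at most $j$ disjoint compact intervals. The *excess mass* against unimodality is

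$$\Delta(\mu)=\sup_{\lambda>0}\{\mathcal E_2(\lambda)-\mathcal E_1(\lambda)\}.$$

Both $S$ and $\Delta$ are affine invariant. In terms of distribution functions,

$$|\Delta(\mu_n)-\Delta(\mu)|\le6\sup|F_n-F|=O_P(n^{-1/2}), \tag{3}$$

uniformly in $\mu$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Since $\Delta$ vanishes for unimodal densities, the excess mass test detects any alternatives with $n^{1/2}\Delta\to\infty$.

**3. A hidden mode.** Throughout, let

$$L=\log n,\qquad \rho_n=n^{-1/2}L^{-1/4}.$$

Fix $p\in(0,1)$, $\gamma\in(0,\frac12)$ and a small $\beta>0$. Put

$$x_0=\frac\gamma2+\frac14,\qquad w=\frac{\gamma\log L}{L},\qquad a=\beta n^{-1/2}L^{5/4},$$

so that $\gamma<x_0<\frac12$. Define two densities on $[0,1]$ by

$$k^\circ(x)=\text{const}-a(x-x_0)^2,\qquad k^*(x)\propto\exp\{-\tfrac12(x-\tfrac12)^2\}.$$

For large $n$, our example is

$$f_{n,\beta}(x)=p\,k^\circ(x)+(1-p)\,n\,k^*\big(n(x+w)+1\big). \tag{4}$$

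It consists of a *spike* on $[-w-1/n,-w]$, an empty gap of width $w$ and a nearly flat *shelf* on $[0,1]$. Its two modes have true masses $1-p$ and $p$.

At $\lambda=p(1-\sqrt w)$, the density exceeds $\lambda$ on both pieces, and each piece has $e_\lambda\ge\lambda w$. Hence

$$\Delta(f_{n,\beta})\ge\lambda w=(1-o(1))\,p\gamma\,\frac{\log\log n}{\log n}. \tag{5}$$

Only the gap violates assumptions (A1)–(A5) of Minnotte (1997). Extend the density across it by a positive $C^2$ function that has integral at most $n^{-2}$ and whose only stationary point is a nondegenerate minimum. Then renormalize. The new density is bimodal and satisfies (A1)–(A5). The law of the sample changes by $O(1/n)$ in total variation, the true masses change by $o(1)$, and (5) still holds.

The following heuristic explains the construction. At bandwidth $h=\tau L^{-1/2}$, a jump in the density is felt at distance $x$ with strength about $n^{-x^2/(2\tau^2)}$. Sampling noise has size about $n^{-1/2}$, so it governs the shelf except within distance $\tau$ of the ends. While $\tau<\frac12$, noise cuts the top of the shelf into small modes. Meanwhile the tail of the spike pushes the true antimode to about $\tau^2/\gamma$. At $\tau=\gamma$ this antimode enters the noisy region. The valley is thus lost before the shelf can be measured as one mode. The slight curvature of $k^\circ$ limits the number of noise modes.

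**4. Theoretical results.** The first result involves no sampling and no regularity assumptions.

THEOREM 1. *Let $s(\delta)=\inf\{S(\mu):\Delta(\mu)>\delta\}$, the infimum being over all distributions on the line. As $\delta\to0$,*

$$s(\delta)=\exp\Big\{-(1+o(1))\frac{\log(1/\delta)}{4\delta}\Big\}.$$

*The same holds if the infimum is restricted to empirical distributions of finite data sets.*

The lower bound rests on two propositions. The first converts curvature into mass, possibly at a different bandwidth. The second supplies the curvature.

PROPOSITION 1. *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every $\mu$, every $h$ and every secondary mode $x$ of $f_h$,*

$$S(\mu)\ge c_\varepsilon\{h^3|f_h''(x)|\}^{1+\varepsilon}.$$

PROPOSITION 2. *If $\delta$ is small and $\Delta(\mu)>\delta$, then some $f_h$ has a secondary mode $x$ with*

$$h^3|f_h''(x)|\ge\exp\Big\{-(1+o(1))\frac{\log(1/\delta)}{4\delta}\Big\},$$

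*where the $o(1)$ depends only on $\delta$.*

The matching upper bound comes from samples drawn from (4).

THEOREM 2. *Fix $p\in(0,1)$ and $\gamma\in(0,\frac12)$. There are $C$ and $\beta_0>0$ such that, for $0<\beta\le\beta_0$ and samples of size $n$ from $f_{n,\beta}$,*

$$\limsup_{n\to\infty}\Pr\{S_n>C\rho_n\log^3(1/\beta)\}\le3\beta^2.$$

With $p=\frac12$, each true mode carries half of the probability. Yet with high probability no bandwidth shows two modes of mass even $n^{-1/2}$.

To interpret this bound we compare it with the uniform distribution, which Minnotte suggests as a standard for calibration. Rough estimates suffice.

PROPOSITION 3. *Under uniform sampling, $S_n/\rho_n\to\infty$ in probability and $\Pr(S_n\le n^{-1/2}L^5)\to1$.*

Thus the bimodal density (4) produces smaller secondary modes than the uniform does. Let $t_n(\alpha)$ be the least $t$ with $\Pr(S_n>t)\le\alpha$ under uniform sampling.

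THEOREM 3. *Fix $\alpha\in(0,1)$ and $\Gamma>0$, and let $\delta_n=\Gamma\log\log n/\log n$. Then*

$$\inf_{\Delta(\mu)>\delta_n}\Pr\nolimits_\mu\{S_n>t_n(\alpha)\}\longrightarrow\begin{cases}1,&\Gamma>\frac12,\\[2pt]0,&\Gamma<\frac12.\end{cases}$$

*The second limit holds even if $\mu$ is restricted to bimodal densities satisfying Minnotte's assumptions* (A1)–(A5).

A nonrandom critical value with level $\alpha$ for all unimodal densities is at least $t_n(\alpha)$. The negative half of Theorem 3 therefore applies to every such critical value.

**5. Future directions.** Theorems 1 and 2 concern the statistic itself, and Theorem 3 concerns nonrandom critical values. We have not analyzed Minnotte's Monte Carlo $p$-values, which use a null density fitted to the data. Nor do we show that the uniform is least favorable for $S_n$.

The constants are approached with increasingly narrow spikes. It would be useful to know the boundary under a fixed bound on the density or its derivatives.

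Finally, the example works because a tiny antimode on top of a large peak raises the level above which mass is counted. This suggests testing valleys, or groups of adjacent modes, along with single modes.

## APPENDIX

We repeatedly use the fact that $f_{\sqrt t}(x)$ solves the heat equation $u_t=\frac12u_{xx}$. The local description of its solutions by Hermite polynomials, used in the first proof, is classical; see Angenent (1988).

PROOF OF PROPOSITION 1. By affine invariance, take $h=1$ and $x=0$. Let $\kappa=|f_1''(0)|$. Then $\kappa<1$, and we may assume $\kappa>0$. Fix an integer $\nu\ge4$ with $3/(\nu-1)\le\varepsilon$, and put $a_j=f_1^{(j)}(0)/j!$. Thus $a_1=0$ and $a_2=-\kappa/2$.

Each derivative of $f_{\sqrt t}$ is bounded for $\frac12\le t\le1$, uniformly in $\mu$. For $0<\zeta\le\frac12$, Taylor's theorem and the heat equation give

$$f_{\sqrt{1-\zeta^2}}(\zeta s)=a_0+\sum_{j=2}^{\nu}a_j\zeta^j\mathrm{He}_j(s)+O(\zeta^{\nu+1}) \tag{6}$$

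in $C^2[-R,R]$. Here $\mathrm{He}_j$ is the monic Hermite polynomial, and the error constant depends only on $\nu$ and $R$. The same expansion holds for $f_1(\zeta s)$, with $s^j$ in place of $\mathrm{He}_j(s)$. We take $R$ large and then $\omega>0$ small, both depending only on $\nu$.

Put $\zeta_0=(\omega\kappa/2)^{1/(\nu-1)}$. For $\zeta\le\zeta_0$ we have $\zeta^{\nu+1}\le\omega|a_2|\zeta^2$. Two nonzero terms $|a_i|\zeta^i$ and $|a_j|\zeta^j$ are within a factor $1/\omega$ of each other only when $\log\zeta$ lies in an interval of length at most $2\log(1/\omega)$. There are fewer than $\nu^2/2$ pairs. Hence at some $\zeta\in[\omega^{\nu^2}\zeta_0,\zeta_0]$, one term $G=|a_j|\zeta^j$ is at least $1/\omega$ times every other. In particular $G\ge\kappa\zeta^2/2$.

If $j=2$, then $f_1''\le-G/\zeta^2$ on $[-\zeta,\zeta]$. By (2), the given mode has mass at least $G\zeta/3$.

If $j\ge3$, the function in (6) equals $a_0+G\{\pm\mathrm{He}_j+O(\omega)\}$. The derivative $\mathrm{He}_j'=j\mathrm{He}_{j-1}$ has $j-1$ simple real zeros. So either $\pm\mathrm{He}_j$ has a nondegenerate local maximum and is unbounded above, or it has at least two nondegenerate local maxima. In the first case $f_{\sqrt{1-\zeta^2}}$ has a corresponding mode that is not its global maximum. In the second it has two corresponding modes. Either way one of these modes is secondary, and by (2) its mass is at least $c_\nu G\zeta$.

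In all cases $S(\mu)\ge c\kappa\zeta^3\ge c'\kappa^{1+3/(\nu-1)}$, with constants depending only on $\nu$. □

PROOF OF PROPOSITION 2. We find a moving barrier that separates two peaks, and show that the lower peak must lose height before the barrier fails.

*Step 1: a smooth initial state.* After rescaling, there are disjoint compact intervals $C_1<C_2$ with $e_1(C_1)+e_1(C_2)>\mathcal E_1(1)+\delta$. Compare $\mathcal E_1(1)$ with each interval and with their convex hull. This gives $e_1(C_i)>\delta$, and $e_1<-\delta$ for the open interval between them.

Put $v=f_{\delta^3}$ and $d=\delta-3\delta^2$. Enlarge $C_1$ and $C_2$ by $\delta^2$ at each end, obtaining $[y_1,y_2]$ and $[y_3,y_4]$. Since $2\Phi(-1/\delta)\le\delta^2$,

$$\int_{y_1}^{y_2}(v-1)\ge d,\qquad\int_{y_2}^{y_3}(1-v)\ge d,\qquad\int_{y_3}^{y_4}(v-1)\ge d.$$

The outer intervals have length at most 1, so $v$ reaches $1+d$ on each.

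Choose $[c,b]\subset[y_2,y_3]$ to maximize $\int_c^b(1-v)$. This integral is at least $d$. The integral over any initial or final segment of $[c,b]$ is nonnegative. After reflecting and translating, we may assume $c=0$ and

$$1+d\le\lambda:=\max_{y\le0}v(y)\le\max_{y\ge b}v(y).$$

*Step 2: the barrier.* Put

$$\varepsilon=\frac1{\log(1/d)},\qquad\theta=\frac{\log\{2/(\varepsilon d)\}}{(1-\varepsilon)d}\sim\frac{\log(1/\delta)}\delta,\qquad\Psi(y)=\int_0^y(1-v).$$

Then $\Psi\ge0$ on $[0,b]$ and $\Psi\ge-1$ on $[b,\infty)$. Since $\Psi'\le1$, we also have $b\ge d$ and $\Psi\ge\varepsilon d$ on $[b-(1-\varepsilon)d,b]$.

Let $t>0$, $x\le-\theta t$ and $\psi(y)=\phi_{\sqrt t}(y-x)$. On $[0,\infty)$ we have $-\psi'/\psi\ge\theta$. Integration by parts gives

$$\int_0^\infty(1-v)\psi=\int_0^\infty\Psi\,(-\psi')\ge\psi(b)\{\varepsilon d\,e^{\theta(1-\varepsilon)d}-2\}=0.$$

Therefore $u(\cdot,t)=v*\phi_{\sqrt t}$ satisfies

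$$\lambda-u(x,t)\ge\int_{-\infty}^0(\lambda-v)\psi+d\int_0^\infty\psi,\qquad x\le-\theta t. \tag{7}$$

Both integrands are nonnegative. Put $T=1/(2\theta)$ and $D=d\,\Phi(-\sqrt{\theta/2})$. The second term in (7) gives

$$u(-\theta t,t)\le\lambda-D,\qquad0<t\le T. \tag{8}$$

If $x\le-\theta T=-\frac12$, the integral of $\lambda-v$ over $[x-\frac12,x+\frac12]$ is at least $\lambda-1\ge d$. The first term in (7) then gives

$$u(x,T)\le\lambda-d\,\phi_{\sqrt T}(\tfrac12)\le\lambda-D,\qquad x\le-\theta T. \tag{9}$$

*Step 3: the lower peak falls.* Let $q_-(t)$ and $q_+(t)$ be the maxima of $u(\cdot,t)$ over $x\le-\theta t$ and $x\ge-\theta t$. Let $q=\min(q_-,q_+)$. All three are Lipschitz on $[0,T]$, because $v$ has bounded derivatives. We have $q(0)=\lambda$, and $q(T)\le\lambda-D$ by (9).

Let $t^*$ be the first time at which $q=\lambda-D$. For $0<t<t^*$, (8) shows that both maxima are attained off the barrier. They are thus attained at two distinct modes, and the lower of these is secondary.

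Choose $t\in(0,t^*)$ at which $q$, $q_-$ and $q_+$ are differentiable and $q'(t)\le-D/T$. Let $x$ be the lower mode at this time, and let $q_\pm$ be the maximum on its side. Near $t$, the functions $q_\pm-q$ and $q_\pm-u(x,\cdot)$ are nonnegative, and both vanish at $t$. Hence

$$\tfrac12u_{xx}(x,t)=u_t(x,t)=q'(t)\le-D/T.$$

Now $u(\cdot,t)=f_h$ with $h^2=\delta^6+t$. Thus $h^3|f_h''(x)|\ge2\delta^9D/T=\exp\{-(1+o(1))\theta/4\}$. □

PROOF OF THEOREM 1. The lower bound follows from Propositions 1 and 2 on letting $\varepsilon\to0$.

For the upper bound we use Theorem 2, whose proof below is independent of this one. Fix $0<\gamma'<\gamma<\frac12$ and $p\in(0,1)$. Choose $n$ with $L\sim p\gamma'\delta^{-1}\log(1/\delta)$. The right side of (5) is then asymptotic to $(\gamma/\gamma')\delta$. By (3) and Theorem 2 with $\beta$ small, some sample from (4) has $\Delta(\mu_n)>\delta$ and $S(\mu_n)\le n^{-1/2}=e^{-L/2}$, once $\delta$ is small. Let $p\to1$ and $\gamma'\to\frac12$. □

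The proof of Theorem 2 needs three lemmas. From now on $c$ and $C$ are positive constants that may depend on $p$ and $\gamma$, but not on $n$, $h$ or $\beta$. The sample size is taken large after $\beta$ is fixed. Every mode of $\hat f_h$ lies in the convex hull of the data. It also lies within $h$ of an observation, since elsewhere every kernel is strictly convex.

Let $k$ be $k^\circ$, $k^*$ or the uniform density on $[0,1]$. In each case $k$ is unimodal, with $\frac12\le k\le2$ and $|k'|\le1$ on $[0,1]$. Let $k_h=k*\phi_h$. Let $\hat k_h$ be the estimate from $m$ observations drawn from $k$, where $cn\le m\le n$. Given $h$ and $N$, write

$$\sigma_h=(mh)^{-1/2},\qquad\eta=\sigma_h\log N,\qquad\ell=h\log^2N.$$

A function $r$ is *$N$-rough* on an interval $J$ if both of the following hold.

(R1) $h^j|r^{(j)}|\le\eta$ on $J$ for $j=0,1,2$.

(R2) The total variation of $r$ exceeds $40\eta$ on every interval of length $\ell$ in $J\cap[0,1]$.

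A function $e$ is *negligible* on $J$ if $h^j|e^{(j)}|\le n^{-1/10}\sigma_h$ there for $j=0,1,2$.

LEMMA 1. *On a suitable probability space, $\hat k_h=\xi k_h+r_h$ for a random scalar $\xi$, and there are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ on which the following hold.*

(a) *$|\xi-1|\le n^{-1/2}L$, and $|r_h^{(j)}|\le Cn^{-1/2}Lh^{-1-j}$ for $h\le4$ and $j\le2$.*

(b) *Every interval $I$ contains at most a fraction $C(|I|+L/n)$ of the observations. Hence $\hat k_h\le C\{1+L/(nh)\}$.*

(c) *Let $n^{-2/3}\le b\le1$, $N\ge N_0$ and $|J|\le Nb$, where $N_0$ is an absolute constant. Outside a further event of probability at most $1/N$, the function $r_h+e$ is $N$-rough on $J$ for all $h\in[b,2b]$ and all negligible $e$.*

PROOF. Let $F$ be the distribution function of $k$. By Komlós, Major and Tusnády (1975), the sample can be constructed together with a Brownian motion $W$ so that

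$$\sup\big|F_m-F-m^{-1/2}\{W(F)-FW(1)\}\big|=O_P(m^{-1}\log m).$$

Put $\xi=1-m^{-1/2}W(1)$ and $X_h(x)=\int\phi_h(x-y)\,dW(F(y))$. Integration by parts shows that, with probability tending to 1, $r_h-m^{-1/2}X_h$ is negligible on the line for all $h\ge n^{-2/3}$. Integration by parts and $\sup|F_m-F|=O_P(m^{-1/2})$ give (a). Chernoff's bound on intervals of length $L/n$ gives (b).

For (c), consider the Gaussian field $b^{1/2}X_{bt}(bs)$, $1\le t\le2$. Each of its partial derivatives has variance bounded by an absolute constant, since $k\le2$. Apply Sobolev's inequality and Gaussian concentration on at most $N+1$ unit squares. Except with probability $CN\exp(-c\log^2N)$,

$$h^j|X_h^{(j)}|\le\tfrac12h^{-1/2}\log N\quad\text{on }J,\qquad h\in[b,2b],\ j\le2. \tag{10}$$

This gives (R1).

For (R2), first fix $h$. Let $z_i=iRh$ run over the lattice points with $[z_i,z_i+h]\subset J\cap[0,1]$. Put $Z_i=h^{1/2}\{X_h(z_i+h)-X_h(z_i)\}$. The bounds on $k$ give $\operatorname{Var}Z_i\ge c$ and $|\operatorname{Cov}(Z_i,Z_j)|\le C\exp\{-cR^2(i-j)^2\}$. For a large absolute $R$, the eigenvalues of the covariance matrix are therefore at least $c/2$. So any $\nu$ of these variables have joint density at most $C^\nu$.

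The set $\{z\in\mathbb R^\nu:\sum|z_i|\le c_1\nu\}$ has volume at most $(2ec_1)^\nu$. For small $c_1$, it follows that $\Pr(\sum|Z_i|\le c_1\nu)\le e^{-\nu}$. Take $\nu=\lfloor\log^2N/(2R)\rfloor$. Apply this bound to all runs of $\nu$ consecutive indices and to $N$ equally spaced bandwidths in $[b,2b]$. The total failure probability is at most $N^2e^{-\nu}$.

Since $\partial_hX_h=hX_h''$, (10) shows that moving to the nearest grid bandwidth changes $b^{1/2}X_h$ by $O(N^{-1}\log N)$. Hence, for all $h\in[b,2b]$, the variation of $m^{-1/2}X_h$ on each interval in (R2) is at least $c\sigma_h\log^2N$. Negligible terms change it by at most $2n^{-1/10}\sigma_h\log^2N$. For large $N_0$ this proves (R2), and the failure probabilities sum to less than $1/N$. □

The next lemma is deterministic. Heights, bases and masses are defined for multiples of a kernel estimate just as in Section 2.

LEMMA 2. *Let $u=g+r$ be a positive multiple of a kernel estimate, with $r$ $N$-rough on $J$. Let $x\in J$ be a mode with height $H$ and base $I$.*

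(a) *If $g$ is unimodal and another mode in $J$ is at least as high, then $H\le2\eta$. This uses only $|r|\le\eta$.*

(b) *Suppose that $[x,x+2\ell]$ lies in $J$ and meets $[0,1]$ in length at least $\ell$, and that $\int_x^{x+2\ell}(-g')_+\le\eta$. Then $H\le3\eta$. The mirror image statement also holds.*

(c) *If $H\le3\eta$ and $g$ has at most four intervals of monotonicity, then $|I\cap J\cap[0,1]|\le\ell$.*

PROOF. (a) Let $x'$ be the other mode, and let $y$ be the antimode adjacent to $x$ in its direction. Then $g(y)\ge\min\{g(x),g(x')\}\ge u(x)-\eta$. So $u(y)\ge u(x)-2\eta$.

(b) If $u$ decreased throughout the interval, $r$ would have upward variation at most $\eta$ there. Its total variation would then be at most $4\eta$, contrary to (R2). So $x_+\le x+2\ell$, and $u(x_+)\ge u(x)-3\eta$.

(c) On $I\cap J$, the variation of $u$ is at most $6\eta$ and the oscillation of $g$ is at most $5\eta$. The variation of $r$ is thus at most $26\eta$. Apply (R2). □

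For the shelf $k=k^\circ$ we have $\xi k_h'=A-E+P$, where

$$A(x)=\xi k(0)\phi_h(x),\quad E(x)=\xi k(1)\phi_h(1-x),\quad P(x)=2\xi a\int_0^1(x_0-y)\phi_h(x-y)\,dy.$$

With $\pi(x)=\int_0^1\phi_h(x-y)\,dy$, direct integration gives, on $\Omega_n$,

$$|P(x)-2\xi a(x_0-x)\pi(x)|\le ah,\qquad P'\ge-3a. \tag{11}$$

Writing $\tau=h\sqrt L$, we also have

$$a\ell^2/\eta\le\beta\tau^{5/2}\log^3N. \tag{12}$$

LEMMA 3. *With probability tending to 1, the following holds for all $h\le L^{-2}$. Let $u=\hat k_h+e$, where $e$ is a sum of at most $n$ terms $m^{-1}\phi_h(\cdot-y)$, each with $y$ at distance at least $2/L$ from $[0,1]$. Then every mode of $u$ in $[-h,1+h]$ has mass at most $(nL)^{-1/2}$, with at most one exception. An exceptional mode is strictly the highest in that interval, and occurs only if $h\ge n^{-2/3}$ and $k\ne k^\circ$.*

PROOF. Let $J=[-1/L,1+1/L]$. By normal tail bounds, $e$ and its first two derivatives are at most $n^{-10}$ in absolute value on $J$, and $u\le n^{-9}$ at the ends of $J$. Apply Lemma 1(c) with $N=2/b$ to each $b=2^in^{-2/3}\le L^{-2}$, $i\ge0$. The failure probabilities sum to at most $L^{-2}$. Take $g=\xi k_h$.

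*Case 1: $h\ge n^{-2/3}$.* Lemma 2(a) gives $H\le2\eta$, except for a strictly highest mode. For $k=k^\circ$ we instead apply Lemma 2(b), moving from the mode toward $x_0$. By (11), the integral in its hypothesis is at most $Ca\ell^2+n^{-10}$. This is $o(\eta)$ by (12). So for $k^\circ$, every mode in $[-h,1+h]$ has $H\le3\eta$.

Here $\eta\to0$ uniformly. Also $k_h>0.06$ on $[-h,1+h]$, while $k_h<0.003$ at $-3h$ and $1+3h$. Thus $H\le3\eta$ implies $I\subset[-3h,1+3h]$. By (1) and Lemma 2(c),

$$M\le3\eta(\ell+6h)\le C(h/n)^{1/2}\log^3(1/h)\le(nL)^{-1/2}.$$

*Case 2: $h<h_0:=n^{-2/3}$.* We claim that $u$ is not monotone on any interval $I_0\subset[0,1]$ of length $n^{-3/5}$. Suppose it is nondecreasing there; the other case is symmetric. Then $\hat k_h'\ge-1$ on $I_0$.

Let $\chi$ be the trapezoid that vanishes off $I_0$ and equals 1 on its middle half. With $h_1^2=h_0^2-h^2$,

$$\hat k_{h_0}'=(\chi\hat k_h')*\phi_{h_1}+(\chi'\hat k_h)*\phi_{h_1}+\{(1-\chi)\hat k_h\}*\phi_{h_1}'.$$

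The first term is at least $-1$. The others are $o(1)$ on the middle quarter of $I_0$, by normal tail bounds and $\int\hat k_h=1$. On that quarter $|\xi k_{h_0}'|\le2$, so $r_{h_0}'\ge-4$. With $\eta$ and $\ell$ evaluated at $h_0$, the variation of $r_{h_0}$ over length $\ell$ is then at most $2\eta+8\ell$. Since $\ell=o(\eta)$, this contradicts (R2) and proves the claim.

Thus every base meets $[0,1]$ in length at most $2n^{-3/5}$. Lemma 1(b), applied to the observations within $n^{-3/5}$ of $I$, gives $\int_{I\cap J}u\le Cn^{-3/5}$. On $I\setminus J$ we have $u\le n^{-9}$, because $u$ is unimodal on $I$. That part contributes at most $n^{-9/2}\int u^{1/2}\le n^{-3}$. □

PROOF OF THEOREM 2. Condition on the number $m$ of shelf observations. We may assume $|m/n-p|\le n^{-1/3}$. Work on the events of Lemmas 1 and 3 for both subsamples. For $h\ge2$, the estimate is strictly concave on the convex hull of the data and so has one mode. It remains to treat $h\le2$.

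*Step 1: bandwidths $h\le L^{-2}$.* By Lemma 3, all modes near the shelf have mass $o(\rho_n)$. For modes near the spike, rescale its support to $[0,1]$. The bandwidth becomes $h'=nh\le n$. On $[-h',1+h']$, the shelf's contribution and its first two derivatives are $O(n^{-10})$.

If $h'\le L^{-2}$, Lemma 3 applies to the spike. If $h'>L^{-2}$, we show that every stationary point in $[-h',1+h']$ is a strict maximum, so that there is at most one.

For $h'\ge4$, the second derivative is at most $-ch'^{-3}$ within $h'/4$ of $[0,1]$. On the rest of $[-h',1+h']$, the first derivative is at least $ch'^{-2}$ in absolute value.

For $L^{-2}<h'<4$, Lemma 1(a) shows that the rescaled estimate is $k^*_{h'}+o(1)$ in $C^2$, up to a constant factor. Completing the square expresses $k^*_{h'}$ as a normal density of variance $1+h'^2$ times a log-concave function. Hence $(\log k^*_{h'})''\le-1/17$. Also $k^*_{h'}\ge c$ on $[-h',1+h']$. So its second derivative is at most $-c$ wherever its first derivative is $o(1)$, as required.

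In all cases, the only mode that can have mass exceeding $(nL)^{-1/2}$ is a strictly highest spike mode, and only when $h\ge n^{-5/3}$. Near the spike, $\hat f_h$ reaches $c/(h+1/n)$. For these $h$ this exceeds the bound on the shelf in Lemma 1(b). That mode is therefore not secondary.

*Step 2: two identities for $L^{-2}\le h\le2$.* Put $Q=(n-m)/m$ and

$$u=(n/m)\hat f_h=g+r,\qquad g=\xi k^\circ_h+Q\phi_h(\cdot+w).$$

Replacing the spike by an atom changes the $j$th derivative by $O(n^{-1}h^{-2-j})$. So $r-r_h$ is negligible.

The function $g$ has at most four intervals of monotonicity. Indeed, normal convolution does not increase the number of sign changes of a finite signed measure [Karlin (1968)], and $g'$ is a limit of such convolutions of measures with sign pattern $+,-,+,-$.

Define

$$B(x)=Qh^{-2}(x+w)\phi_h(x+w),\qquad R=P+r',\qquad z=w(x+w)/h^2.$$

Then $u'=A-B-E+R$. By Lemma 1(a), $R$ and $R'$ are $O(n^{-1/2}L^C)$. Computing $h^2u''+xu'$ eliminates $A$ and shows that, at every stationary point,

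$$h^2u''=Q(z-1)\phi_h(x+w)-E+h^2R'+xR. \tag{13}$$

The second identity is

$$\frac BA=\frac Q{\xi k^\circ(0)}\,\frac zw\,\exp\Big(-z+\frac{w^2}{2h^2}\Big). \tag{14}$$

Since $ze^{-z}$ is unimodal, there is a constant $C_1$ such that

$$B\ge2A\quad\text{if }C_1w\le z\le\log(1/w). \tag{15}$$

By the choice of $w$,

$$x+w>(1-o(1))\,\tau^2/\gamma\quad\text{if }z>\log(1/w). \tag{16}$$

On $Z=\{x:-1/n\le x+w\le C_1h^2\}$ we have $z=o(1)$ and $\phi_h(x+w)\ge c$. By (13), every stationary point in $Z$ is a strict maximum, so there is at most one. From now on, let $x$ be a mode outside $Z$. Then $z>C_1w$ and $x\le1$.

*Step 3: $x\ge\vartheta\tau$, where $\vartheta=x_0+\frac12\in(\frac12,1)$.* Suppose not. Since $x$ is within $h$ of an observation, either $-h\le x<\vartheta\tau$ or $C_1h^2<x+w\le h$. In the first case $A\ge cn^{-\vartheta^2/2}$, and in the second $B\ge c$. So $V=\max\{A(x),B(x)\}$ exceeds $|R|$ and $|R'|$ by a positive power of $n$.

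If $z\le\log(1/w)$, then (15) gives $u'(x)\le-V/2+R<0$, which is impossible.

Otherwise (16) and $x<\tau$ give $\tau\le\gamma+o(1)$. Then $x<\tau\le x_0<\frac12$, and so $E(x)\le n^{-1/2}$. Stationarity now gives $B\sim V$. The first term of (13) equals $Bw(z-1)/z$ and dominates the others. Thus $u''(x)>0$, which is again impossible.

It follows that $\tau<2$ and $x\ge h\sqrt L/2$. In particular $u(x)=O(1)$, whereas $u(-w)\ge c/h\to\infty$. The mode in $Z$ is therefore never secondary. It remains to bound the mass of $x$.

*Step 4: $x$ lies in a window about $x_0$.* Let $x_1=(\gamma+x_0)/2$. At any $y\in[x_1,1]$, either (15) applies, or (16) gives $y^2/(2\tau^2)\ge(1-o(1))x_1/(2\gamma)$. Since $x_1>\gamma$,

$$A-B\le n^{-1/2-c}\quad\text{on }[x_1,1]. \tag{17}$$

If $x\le x_0$, then Step 3 gives $\tau\le x_0/\vartheta<\frac12$ and $z\ge\vartheta wL/\tau$ at $x$. Hence

$$x\le x_0\quad\Longrightarrow\quad z>1\text{ at }x,\ \text{ and }\ E\le n^{-1/2-c}\text{ on }[0,\tfrac12]. \tag{18}$$

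Let $b_j=2^{-j}L^{-1/2}$ and $N_j=\beta^{-2}8^j$, for those $j\ge0$ with $b_j\ge L^{-2}/2$. For each such $j$ and each $i\ge0$, apply Lemma 1(c) with $b=b_j$, $N=2^iN_j$ and the interval of length $Nb$ centered at $x_0$. The failure probabilities sum to less than $3\beta^2$. Assume that none of these failures occurs.

Now fix $j$ with $h\in[b_j,2b_j]$, and write $b=b_j$ and $N=N_j$. Suppose that $|x-x_0|=vb$ with $v\ge N/4$. For small $\beta$, (11) gives $|P(x)|\ge avb/2\ge5ah$, and $P(x)$ has the sign of $x_0-x$. Property (R1) on the smallest of our intervals containing $x$ gives $|r'|+h|r''|\le2\sigma_hh^{-1}\log(4v)$. The ratio of these two bounds is at least

$$c\beta\tau^{5/2}\frac v{\log(4v)}\ge\frac{c\,2^{j/2}}{\beta\log(\beta^{-2}8^j)}.$$

For small $\beta$ this exceeds 2, for every $j$. Thus $|r'|+h|r''|\le|P|/2$ at $x$.

If $x>x_0$, then (17) gives $u'(x)\le n^{-1/2-c}-|P|/2<0$. If $x<x_0$, then (11), (13) and (18) give

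$$h^2u''(x)\ge-n^{-1/2-c}-2hP+\tfrac14h\sqrt L\,P>0.$$

Neither can hold at a mode. Hence $|x-x_0|<Nb/4$.

*Step 5: the mass of $x$.* Take $J=[x_0-Nb/2,x_0+Nb/2]$, with the corresponding $\eta$ and $\ell$. Since $\log N=O(\log L)$, we have $\ell=o(h\sqrt L)$. So $\ell=o(x)$ and $\ell\to0$. For small $\beta$ we have $[x-2\ell,x+2\ell]\subset J$. By (12) and $\tau\le2^{1-j}$, the ratio $a\ell^2/\eta$ tends to 0 with $\beta$, uniformly in $j$.

Suppose that $x\ge x_0$. By (11) and (17), $g'\le n^{-1/2-c}+Ca\ell$ on $[x-2\ell,x]$. The mirror image of Lemma 2(b) gives $H\le3\eta$.

Suppose that $x<x_0$. By (11) and (18),

$$-g'\le(B-A)_++n^{-1/2-c}+Ca\ell\quad\text{on }[x,x+2\ell].$$

By (14) and (18), $B/A$ decreases to the right of $x$. Also $A(y)\le A(x)e^{-x(y-x)/h^2}$ for $y\ge x$, and stationarity gives $(B-A)(x)\le R(x)$. Hence

$$\int_x^\infty(B-A)_+\le\frac{h^2|R(x)|}x\le\frac{2(3ah+\eta)}{\sqrt L}\le6\beta\sigma_h+\frac{2\eta}{\sqrt L}\le\frac\eta2.$$

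Lemma 2(b) again gives $H\le3\eta$.

By Lemma 2(c), the base of $x$ extends at most $\ell$ to the left of $x$, and at most $\ell$ to the right within $[0,1]$. As in Lemma 3, it ends before $1+3h$. Therefore

$$M\le3\eta(2\ell+3h)\le C\rho_n2^{-j/2}\log^3(\beta^{-2}8^j)\le C\rho_n\log^3(1/\beta).\qquad\square$$

PROOF OF PROPOSITION 3. For the upper bound, Lemma 3 covers $h\le L^{-2}$, and the estimate is unimodal for $h\ge1$. In between, Lemmas 1(a) and 2(a) bound the height of a secondary mode by $Cn^{-1/2}L^3$. The estimate has mass at most $2\Phi(-L)$ outside $[-L,1+L]$. Hence $M\le Cn^{-1/2}L^4$.

For the lower bound, take $h=L^{-1/2}/4$ and

$$Y_n(s)=(nh)^{1/2}\{\hat f_h(\tfrac12+hs)-\xi\}.$$

For bounded $s$, the function $k_h(\frac12+hs)-1$ and its first two derivatives are $O(n^{-2+o(1)})$. By the construction in Lemma 1, $Y_n$ converges in law to $Y(s)=\int\phi_1(s-y)\,dW(y)$, in $C^2$ on compact sets. Here $W$ is a two-sided Brownian motion. The Gaussian process $Y$ is stationary, and it is ergodic because its covariance tends to zero.

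Fix $K\ge10$. On compact sets, $K\cos s$ is the $C^2$ limit as $T\to\infty$ of the Cameron–Martin functions $\phi_1*(Ke^{1/2}\cos(\cdot)1_{[-T,T]})$. So with positive probability $Y$ lies at distance less than 1 from $K\cos s$ in $C^2[-1,2\pi+1]$. By ergodicity, almost surely some translate of $Y$ does so. This event is open, so the same is true of $Y_n$ with probability tending to 1.

On that event, $Y_n$ has two modes, and $Y_n''\le-K/3$ within $\frac12$ of each. One of them is secondary. By (2), $S_n\ge cK(h/n)^{1/2}=cK\rho_n/2$. Since $K$ is arbitrary, the result follows. □

PROOF OF THEOREM 3. Proposition 3 gives $t_n(\alpha)/\rho_n\to\infty$ and $t_n(\alpha)\le n^{-1/2}L^5$ for large $n$.

Let $\Gamma>\frac12$. By (3), $\Delta(\mu_n)>\delta_n-n^{-1/3}$ with probability tending to 1, uniformly over $\Delta(\mu)>\delta_n$. On this event, Theorem 1 applied to $\mu_n$ gives

$$S_n\ge n^{-1/(4\Gamma)-o(1)}>t_n(\alpha).$$

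Let $\Gamma<\frac12$. Choose $p<1$ and $\gamma<\frac12$ with $p\gamma>\Gamma$. By (5), $f_{n,\beta}$ and its smooth modification in Section 3 have excess mass above $\delta_n$ for large $n$. By Theorem 2, the power against either has upper limit at most $3\beta^2$. Let $\beta\to0$. □

## REFERENCES

AMEIJEIRAS-ALONSO, J., CRUJEIRAS, R. M. and RODRÍGUEZ-CASAL, A. (2019). Mode testing, critical bandwidth and excess mass. *TEST* **28** 900–919.

ANGENENT, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** 79–96.

CHENG, M.-Y. and HALL, P. (1998). Calibrating the excess mass and dip tests of modality. *J. Roy. Statist. Soc. Ser. B* **60** 579–589.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

HALL, P. and HECKMAN, N. E. (2000). Testing for monotonicity of a regression mean by calibrating for linear functions. *Ann. Statist.* **28** 20–39.

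HALL, P. and YORK, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* **11** 515–536.

HARTIGAN, J. A. and HARTIGAN, P. M. (1985). The dip test of unimodality. *Ann. Statist.* **13** 70–84.

KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

KOSTYSHAK, S. (2025). Flatness-robust critical bandwidth. arXiv:2504.03594.

MAMMEN, E., MARRON, J. S. and FISHER, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91** 115–132.

MINNOTTE, M. C. (1997). Nonparametric testing of the existence of modes. *Ann. Statist.* **25** 1646–1660.

MINNOTTE, M. C. and SCOTT, D. W. (1993). The mode tree: a tool for visualization of nonparametric density features. *J. Comput. Graph. Statist.* **2** 51–68.

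MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

SILVERMAN, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43** 97–99.
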